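# Any noise with enough entropy is a certified defense after a random linear layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Certificates for noise injection rely on the regularity of the noise density, and they treat the subsequent layers as post-processing that does no harm. We show that post-processing can create the certificate. Consider noise in $\mathbb R^d$ of bounded size per coordinate, whose min-entropy is within $O(d)$ of the maximum. After a public random linear layer that discards a constant fraction of the dimensions, this noise protects against every $\ell_2$ perturbation as Gaussian noise does, up to a constant factor and an exponentially small error. No independence or smoothness is required, and a version holds for noise without a density. The result also covers all isotropic log-concave distributions. For one-sided exponential noise, we show that an exact Rényi certificate appears at a sharp threshold: the layer must keep fewer than half of the dimensions.

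## 1 Introduction

Pinot et al. [1] proved that a network becomes robust in Rényi divergence when one of its layers receives Gaussian noise, or exponential-family noise whose log-density has a modulus of continuity. They bound the divergence at the noisy layer and carry the bound to the output by the data processing inequality.

Their supplementary experiments include a noise that this theory does not cover, the one-sided exponential distribution. On CIFAR-10, at standard deviation $0.5$, it gives accuracy $0.900$ on clean images and $0.594$ under 20 steps of PGD. Gaussian noise gives $0.824$ and $0.587$.

Yet exponential noise is a very poor defense at the layer where it is added. If its $d$ coordinates have standard deviation $\sigma$, a shift of length $\alpha$ along the diagonal makes the Rényi divergence infinite and the total variation distance equal to $1-e^{-\alpha\sqrt d/\sigma}$. Any guarantee beyond radius $\sigma/\sqrt d$ must therefore come from the later layers. This raises two questions.

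**Q1:** Can a deterministic layer, known to the attacker, turn a noise with no certificate into one with a Gaussian certificate? What does it need from the noise?

**A1:** A generic linear layer can, and it needs only entropy. Suppose that the noise has scale $\sigma$ and lacks $D$ nats of min-entropy, and that the layer discards $k$ dimensions. In every direction, the resulting noise has the score moments of a Gaussian of standard deviation about $\sigma\sqrt{k/d}\,e^{-D/k}$ (Theorem 1). When $D=O(k)$, this holds for moments of order up to a constant times $k$. Each of these dependencies is necessary (Proposition 2).

**Q2:** What does this give for the distributions used in practice?

**A2:** Every isotropic log-concave noise obtains a dimension-free $\ell_2$ certificate (Theorem 2). For exponential noise, the certificate is exact at every Rényi order if the layer keeps a fraction below $1/2$ of the dimensions. Above $1/2$, no Rényi certificate holds for all classifiers (Theorem 3).

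**Outline of the paper:** Section 2 reviews earlier work and Section 3 sets up the definitions. Section 4 states the main theorem and its limits. Section 5 applies it to standard noises, and Section 6 concludes. All proofs are in the supplementary material.

## 2 Related works

**Provable robustness:** The certificates of [1, 2, 3] are computed from an explicit noise density. Salman et al. [4] and Yang et al. [5] derive certificates from differential inequalities on class probabilities, and Proposition 1 follows their method. Dong, Su and Zhang [6] show that certain log-concave noises with finite Fisher information are asymptotically as private as Gaussian noise for *most* shift directions. An attacker can choose one of the remaining directions. Our bounds are non-asymptotic, hold in all directions, and assume no regularity.

**Gaussian approximation of projections:** Low-dimensional random projections are often nearly Gaussian [7, 8]. Under moment conditions this holds in weak metrics up to dimension of order $\log d/\log\log d$ [9, 10]. For log-concave laws, Eldan and Klartag [11] obtain pointwise estimates up to dimension $d^c$. We work in dimension proportional to $d$, where Gaussian approximation in total variation fails even for the Euclidean ball. We borrow from the work described in [10] the idea of studying one row of the projection conditionally on the others.

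**Regularity of projections:** The Marstrand–Mattila theorems [12] and their Sobolev refinements [13] show that projections of a measure of large dimension have regular densities. We use their energy method. A certificate needs more than they provide, namely dimension-free bounds on the *logarithmic* derivative, including where the density is exponentially small. For isotropic log-concave laws, [14] constructs a different law, smaller in convex order, with bounded Fisher information matrix. Theorem 2 concerns marginals of the given law and controls score moments of order proportional to $d$. Finally, Theorem 1 can be read as a real-valued analogue of the leftover hash lemma [15], with smoothness in place of uniformity.

## 3 General definitions of robustness and noise quality

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_r$ is the $L^r$ norm of a random variable. The letters $C,c$ denote positive absolute constants that may change from line to line.

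### 3.1 Randomized networks with a bottleneck

We use the robustness notion of [1], required at every input.

**Definition 1 (Robustness).** A mapping $M$ from a normed space to distributions on $K$ labels is *$d_{R,\lambda}$-$(\alpha,\epsilon)$ robust* if $d_{R,\lambda}(M(x'),M(x))\le\epsilon$ whenever $\|x-x'\|\le\alpha$. Here $d_{R,\lambda}$ is the Rényi divergence of order $\lambda$. Robustness for the total variation distance $d_{TV}$ is defined in the same way.

We consider networks of the form
$$M(x)=\text{law of }\ \rho\big(W(\psi(x)+X)\big).\tag{1}$$
The first layers $\psi$ take values in $\mathbb R^d$ and have sensitivity $\Delta=\sup_{\|x-x'\|\le\alpha}|\psi(x)-\psi(x')|$. The vector $X$ is the noise, $W$ is an $m\times d$ matrix with orthonormal rows, and $\rho$ is any measurable map to the labels.

A *random layer* is a uniformly distributed such matrix. It is drawn once and made public, so $\psi$, $\rho$ and the attack may all depend on it. The law of $WX$ always means its law for fixed $W$.

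Since $\rho$ absorbs invertible maps, a matrix with independent Gaussian entries gives the same class of networks. The layer need not destroy any signal: taking $\psi=W^\top\psi_0$ gives $\rho(\psi_0(x)+WX)$.

### 3.2 From score moments to certificates

If $Y$ has a density $f$ in the Sobolev space $W^{1,1}$, its *score* is $S=(\nabla f/f)(Y)$.

**Definition 2 (Smooth noise).** For $2\le r_0\le\infty$, a random vector is *$(\sigma_*,r_0)$-smooth* if it has a score $S$ satisfying
$$\|\langle S,\theta\rangle\|_r\le\frac{\sqrt r\,|\theta|}{\sigma_*}\qquad\text{for all }\theta\text{ and all finite }r\in[2,r_0].$$

Gaussian noise of standard deviation $\sigma$ is $(\sigma,\infty)$-smooth. The next proposition shows that this property accounts for its certificate.

**Proposition 1 (Smoothness implies robustness).** *Suppose that $WX$ is $(\sigma_*,r_0)$-smooth, and let $M$ be as in (1).*

1. *$M$ is $d_{TV}$-$(\alpha,\Delta/\sigma_*)$ robust. In particular, its adversarial risk exceeds its risk by at most $\Delta/\sigma_*$.*
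2. *Let $\beta=2Ke^{-r_0/4}$ and assume $\beta\le1$. Replace the output by a uniform label with probability $\beta$. The resulting mapping is $d_{R,\lambda}$-$(\alpha,\,C\lambda\Delta^2/\sigma_*^2)$ robust for every $\lambda\ge1$.*

The second bound has the form of the Gaussian certificate $\lambda\Delta^2/(2\sigma^2)$ of [1]. When $r_0=\infty$, we have $\beta=0$ and the bound applies to $M$ itself. For bounded noise some modification of the output is unavoidable, because a shift moves the support.

## 4 Defense mechanisms based on entropy alone

### 4.1 Robustness through a random linear layer

**Definition 3 (Dimension and deficit).** Let $1\le a\le d$ be an integer and let $R=\sigma\sqrt d$. A noise $X\in\mathbb R^d$ has *scale $\sigma$, dimension $a$ and deficit $D$* if $|X|\le R$ almost surely and
$$\binom da\,\mathbb P(|X-x|\le r)\le e^{D}\,(r/R)^a\qquad\text{for all }x\in\mathbb R^d,\ r>0.$$

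For $a=d$, this says that the density of $X$ is at most $e^D$ times the uniform density on the ball of radius $R$. The uniform law on any measurable subset filling a fraction $e^{-D}$ of that ball is an example. Values $a<d$ allow singular noise. The binomial coefficient is a normalization that adds at most $d\log2$ to $D$.

**Theorem 1 (Entropy ensures robustness).** *Let $X$ have scale $\sigma$, dimension $a$ and deficit $D$. Let $W$ be a random $m\times d$ layer, and assume $k:=a-m\ge\log d$. Fix an integer $\ell$ with $C\le\ell\le k/4$. With probability at least $1-Ce^{-c\ell}$, the noise $WX$ is $(\sigma_*,c\ell)$-smooth, where*
$$\sigma_*=c\,\sigma\sqrt{\frac\ell d}\;\exp\Big(-\frac{D}{k-3\ell}\Big).$$

The main case is $k\ge\delta d$ and $D\le Ld$, with $\ell=\lfloor k/4\rfloor$. Then $\sigma_*/\sigma$ is bounded below in terms of $\delta$ and $L$ only. Proposition 1 gives the Gaussian certificate up to a constant, after changing the output with probability $2Ke^{-c\delta d}$. A single draw of $W$ works for all networks, inputs and attacks.

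For larger deficits $D\le ck^2$, the choice $\ell=\lfloor k^2/(4k+4D)\rfloor$ gives
$$\sigma_*\ge c\,\sigma\,\sqrt{k/d}\;(1+D/k)^{-1/2}\,e^{-D/k}.$$

### 4.2 Tightness of the bound

Say that $WX$ *has width at most $\varsigma$* if $\langle\theta,WX\rangle$ has standard deviation at most $\varsigma$ for some unit vector $\theta$. The Cramér–Rao inequality then forces $\sigma_*\le\sqrt2\,\varsigma$. By Chebyshev's inequality, there is also a linear classifier that a shift of order $\varsigma$ defeats.

**Proposition 2 (Limits of Theorem 1).**

1. *If $a<m$, some noise of dimension $a$ has width zero after every layer.*
2. *Let $a=d$. For every $D\ge0$, some noise of deficit $D$ has width at most $\sigma e^{-D/(k+1)}$ after every layer.*
3. *Let $a=d$ and $\log d\le k\le d/4$. Some noise of deficit $k$ has width at most $\sigma\sqrt{6k/d}$ after a random layer, with probability at least $1/2$.*
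4. *For the uniform law on the ball, which has $a=d$ and $D=0$, the score of $WX$ has no finite moment of order $r\ge k/2+1$.*

Thus, for $a=d$ and $D=k\le d/4$, Theorem 1 gives both the noise level and the range of moments up to absolute constants. For large $D/k$, the rate $e^{-D/k}$ cannot be improved even by designing the layer for the noise.

## 5 Application to standard noises

We split Q2 in two.

- **Q2.1:** Which common distributions have enough entropy?
- **Q2.2:** When can the uniform label in Proposition 1 be dispensed with?

**Log-concave noise (Q2.1).** This class contains the Gaussian, Laplace, uniform and exponential noises. It also contains the uniform laws on convex bodies, whose coordinates are generally dependent.

**Theorem 2 (Log-concave noise).** *Let $X$ be log-concave with covariance $\sigma^2I_d$. Let $W$ be a random layer with $m\le(1-\delta)d$, where $\delta d\ge C\log d$. With probability at least $1-Ce^{-c\delta d}$, the noise $WX$ is $(e^{-C/\delta}\sigma,\ c\delta d)$-smooth.*

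**One-sided exponential noise (Q2.2).** For the noise that motivated this work, the answer is a phase transition.

**Theorem 3 (Threshold at one half).** *Let $X$ have independent exponential coordinates of standard deviation $\sigma$. Let $W$ be a random layer and let $0<\delta<1/2$. The following hold with probability at least $1-Ce^{-c\delta^2d}$.*

- *If $m\le(1/2-\delta)d$, every network (1) is $d_{R,\lambda}$-$\big(\alpha,\ C\lambda\Delta^2/(\delta\sigma)^2\big)$ robust for all $\lambda\ge1$.*
- *If $m\ge(1/2+\delta)d$, there is a network (1), with $\psi$ the identity and $\rho$ a binary linear classifier, that is not $d_{R,\lambda}$-$(\alpha,\epsilon)$ robust for any $\alpha>0$, $\lambda\ge1$ and $\epsilon<\infty$.*

Total variation robustness holds on both sides of the threshold, by Theorem 2. For any fixed ratio $m/d<1$, the layer raises the protected radius from order $\sigma/\sqrt d$ to order $\sigma$.

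## 6 Conclusion and future works

The data processing inequality can lose an entire certificate. Once a generic bottleneck follows the noise, entropy suffices for Gaussian-type robustness.

Our constants are not optimized, and we report no experiments. The networks of [1] contain no random bottleneck, so our results identify a mechanism by which their exponential noise can work but do not certify those networks. It remains open to find a checkable condition on a trained layer that gives the same conclusion, and to determine the best dependence on $\delta$ in Theorem 2.

---

# Supplementary Material

## A Notations and known results

We write $|\mu|$ for the mass of a measure and $P_F$ for the orthogonal projection onto $F$. The volume $\kappa_i$ of the unit ball of $\mathbb R^i$ satisfies
$$\sqrt{i/2\pi}\le\kappa_{i-1}/\kappa_i\le\sqrt{(i+1)/2\pi}.\tag{2}$$

Let $\Phi$ be the standard Gaussian distribution function and let $I=\Phi'\circ\Phi^{-1}$. The function $I$ is concave and symmetric about $1/2$. For $t\le1/2$, it satisfies $I(t)\ge t/2$ and $I(t)\ge ct\sqrt{\log(e/t)}$.

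**Scores.** If $Y$ has score $S$ and $Q$ has orthonormal rows, integration by parts shows that $QY$ has a score $S'$, with
$$\langle S',Q\tau\rangle=\mathbb E[\langle S,\tau\rangle\mid QY]\quad\text{for every }\tau.\tag{3}$$
For $p\ge1$, the quantity $\mathbb E|S|^p=\int|\nabla f|^pf^{1-p}$ is convex in the density $f$.

**Random projections [21].** If $F$ is a uniform $\ell$-dimensional subspace of $\mathbb R^N$ and $v\ne0$, then
$$\mathbb P\big(|P_Fv|\le t\sqrt{\ell/N}\,|v|\big)\le(2t)^\ell.\tag{4}$$

**Low $M^*$ estimate [16, 17].** Let $\mathcal K\subset\mathbb R^N$ be a symmetric convex body whose support function has mean $M^*$ on the unit sphere. With probability at least $1-Ce^{-c\ell}$, its section by a uniform subspace of codimension $\ell$ lies in the ball of radius $CM^*\sqrt{N/\ell}$.

**Escape theorem [17].** Let $\mathcal T$ be a closed subset of the unit sphere of $\mathbb R^d$. Put $\omega=\mathbb E\sup_{v\in\mathcal T}\langle G,v\rangle$, with $G$ standard Gaussian. If $\omega<k/\sqrt{k+1}$, a uniform subspace of codimension $k$ meets $\mathcal T$ with probability at most $C\exp(-c(k/\sqrt{k+1}-\omega)^2)$.

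**Slicing theorem [18].** A log-concave probability density on $\mathbb R^d$ with identity covariance is bounded by $C^d$.

**Wendel's theorem [19].** The row space of a random $m\times d$ layer contains a nonzero nonnegative vector with probability $2^{1-d}\sum_{i<m}\binom{d-1}i$.

**Blackwell's theorem, in the form of [20].** Suppose that two distributions satisfy $\mathbb E_{P'}h\le\Phi(\Phi^{-1}(\mathbb E_Ph)+\mu)$ for all $[0,1]$-valued $h$. Then one Markov kernel maps $N(0,1)$ to $P$ and $N(\mu,1)$ to $P'$. Hence $d_{R,\lambda}(P',P)\le\lambda\mu^2/2$.

## B Main proofs

### B.1 Proof of Proposition 1

Fix a nonempty proper set $J$ of labels and let $P(\theta)=\mathbb P(\rho(WX+\theta)\in J)$. Since $WX$ has a $W^{1,1}$ density, $P$ is continuously differentiable, with
$$\nabla P(\theta)=-\mathbb E\big[S\,\mathbf 1\{\rho(WX+\theta)\in J\}\big].$$
The score is centered, so $|\nabla P|\le\frac12\sup_{|\theta|=1}\|\langle S,\theta\rangle\|_1\le1/\sigma_*$. As $W$ is a contraction, this proves the first claim.

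Put $t=\min(P,1-P)$. Hölder's inequality gives $|\nabla P|\le\sqrt r\,t^{1-1/r}/\sigma_*$ for $2\le r\le r_0$. Take $r=2\log(e/t)$ if this is at most $r_0$, and $r=2$ otherwise. In both cases,
$$|\nabla P|\le\frac C{\sigma_*}\big(I(P)+e^{-r_0/4}\big).$$

The modified mapping gives $J$ probability $\tilde P=(1-\beta)P+\beta|J|/K$. By concavity, $I(\tilde P)\ge(1-\beta)I(P)+e^{-r_0/4}$, so $|\nabla\tilde P|\le CI(\tilde P)/\sigma_*$. Therefore either $\Phi^{-1}(\tilde P)$ is $(C/\sigma_*)$-Lipschitz, or $\tilde P$ is identically $0$ or $1$.

This gives the hypothesis of Blackwell's theorem for indicator functions, with $\mu=C\Delta/\sigma_*$. It extends to all $h$ because $t\mapsto\Phi(\Phi^{-1}(t)+\mu)$ is concave. ∎

### B.2 Proof of Theorem 1

We factor $W$ into three random layers. The first makes the density regular on average along lines (Lemmas 1–3). The second turns these averages into high moments of the score (Lemma 4). The third passes from typical directions to all directions (Lemma 5).

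**Lemma 1 (One random direction).** *There is an absolute constant $B\ge8$ with the following property. Let $s\ge16B$ and $q=\lfloor s/(16B)\rfloor$. Let $Z$ take values in the unit ball of $\mathbb R^n$, with $\mathbb P(|Z-z|\le r)\le r^s$ for all $z,r$. For a uniform unit vector $u$, the law of $\langle u,Z\rangle$ given $u$ almost surely has a density $g_u\in W^{1,1}$, and*
$$\Big\|\int|g_u'|\Big\|_{2q}\le C\sqrt n.$$

*Proof.* For a unit vector $v$ and $0\le t\le1$, the part of the unit ball where $\langle z,v\rangle\ge t$ lies in the ball of center $tv$ and radius $\sqrt{1-t^2}$. Hence
$$\mathbb P(\langle Z,v\rangle\ge t)\le e^{-st^2/2}.\tag{5}$$

Let $\zeta=Z-Z'$, where $Z'$ is an independent copy of $Z$. By (5) and symmetry, $\mathbb Ee^{\langle v,\zeta\rangle}\le e^{C_0|v|^2/s}$ for all $v$, with $C_0$ absolute. Moreover, $|\zeta|^2$ stochastically dominates $e^{-2E/s}\ge1-2E/s$, where $E$ is standard exponential. So for $0<\gamma\le s/8$,
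$$\mathbb Ee^{-2\gamma|\zeta|^2}\le e^{-2\gamma}(1-4\gamma/s)^{-1}\le e^{-\gamma}.$$
Expanding the square and applying Cauchy–Schwarz gives, for every $x$,
$$\mathbb Ee^{-\gamma|x+\zeta|^2}\le\exp\big(-\gamma(1-8C_0\gamma/s)|x|^2-\gamma/2\big).$$
Take $B=\max(8,16C_0)$ and write $\gamma_t=s/(Bt)$ for $t\ge1$. The last inequality yields
$$\mathbb Ee^{-\gamma_t|x+\zeta|^2}\le e^{-\gamma_{t+1}|x|^2-\gamma_t/2}.$$

Let $U$ be a sum of $q$ independent copies of $\zeta$, and let $\Lambda(\gamma)=\mathbb Ee^{-\gamma|U|^2}$. Iterating $q$ times gives $\Lambda(\gamma_t)\le(1+q/t)^{-s/(2B)}$. We deduce that
$$\Lambda(\gamma)^{1/(2q)}\le C(1+\gamma)^{-2}\qquad\text{for all }\gamma\ge0,\tag{6}$$
by considering three ranges.

- For $\gamma\le s/B$, the iteration gives $\Lambda(\gamma)\le(1+\gamma/32)^{-8q}$.
- For $s/B\le\gamma\le s^2$, monotonicity gives $\Lambda(\gamma)^{1/(2q)}\le Cs^{-4}\le C\gamma^{-2}$.
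- For $\gamma\ge s^2$, condition on all but one copy of $Z$ to get $\mathbb P(|U|\le r)\le r^s$, and hence $\mathbb E|U|^{-16q}\le2$. Since $e^{-x}\le(8q/x)^{8q}$, we obtain $\Lambda(\gamma)^{1/(2q)}\le2(8q/\gamma)^4\le C\gamma^{-2}$.

Now let $w$ be standard Gaussian in $\mathbb R^n$, and let $\chi(\xi)=\mathbb E_Ze^{i\xi\langle w,Z\rangle}$. Then $\mathbb E_w|\chi(\xi)|^{2q}=\Lambda(\xi^2/2)$. By (6) and Minkowski's inequality, $\int\xi^2|\chi(\xi)|\,d\xi$ has $L^{2q}$ norm at most $C$. So $\langle w,Z\rangle$ almost surely has a $C^2$ density $g$, with $\|\sup|g''|\|_{2q}\le C$.

As $g\ge0$, Taylor's formula gives Glaeser's inequality $(g')^2\le2g\sup|g''|$. With $\Sigma=\mathbb EZZ^\top$, Cauchy–Schwarz against the weight $1+t^2$ gives
$$\Big(\int|g'|\Big)^2\le2\sup|g''|\Big(\int\sqrt g\Big)^2\le2\pi\sup|g''|\,(1+w^\top\Sigma w).$$
The trace of $\Sigma$ is at most $1$, and its operator norm is at most $4/s$ by (5). Gaussian concentration therefore gives $\|w^\top\Sigma w\|_{2q}\le C$. It follows that $\|\int|g'|\|_{2q}\le C$.

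Finally, write $w=|w|u$. Then $\int|g'|=|w|^{-1}\int|g_u'|$. The two factors are independent, and $\||w|^{-1}\|_{2q}\ge n^{-1/2}$ by Jensen's inequality. ∎

The next lemma splits a measure into pieces to which Lemma 1 applies. It uses the familiar device of extracting a densest ball. For an exponent $b$, write $\mathcal E(\mu)=\iint|z-z'|^{-b}\,d\mu\,d\mu$.

**Lemma 2 (Decomposition).** *Let $0<s<b<n$ and $j=b-s$. Let $\mu$ be a measure on $\mathbb R^n$ with bounded density, supported in a ball of radius $T$. Then $\mu=\sum_i\pi_i\nu_i$, where each $\nu_i$ is a probability measure supported in a ball of some radius $r_i$, and gives mass at most $(r/r_i)^s$ to every ball of radius $r$. Moreover,*
$$\sum_i\pi_ir_i^{-j/3}\le\big(2^{b+2}\,T^s\,\mathcal E(\mu)\,|\mu|\big)^{1/3}.$$

*Proof.* Start with $\mu_1=\mu$. Given $\mu_i$ of mass $t_i>0$, choose a ball that maximizes its $\mu_i$-mass divided by the $s$-th power of its radius. A maximizer exists because the density is bounded and compactly supported, and $s<n$. Let $r_i$ be its radius and $\pi_i$ its mass. Let $\pi_i\nu_i$ be the restriction of $\mu_i$ to it, and put $\mu_{i+1}=\mu_i-\pi_i\nu_i$.

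Maximality gives the required bound on $\nu_i$, and also $\pi_i/r_i^s\ge t_i/T^s$.

The procedure exhausts $\mu$. Otherwise $t_i$ would stay bounded below while $\pi_i\to0$, which forces $r_i\to0$. Then $\pi_i/r_i^s=O(r_i^{n-s})\to0$, a contradiction.

Any two points of one piece are within distance $2r_i$, so $\sum_i\pi_i^2(2r_i)^{-b}\le\mathcal E(\mu)$. Consequently,
$$\sum_i\pi_it_ir_i^{-j}\le2^bT^s\mathcal E(\mu).$$
Since $\pi_i=t_i-t_{i+1}$, we also have
$$\sum_i\pi_it_i^{-1/2}\le\int_0^{|\mu|}t^{-1/2}\,dt=2|\mu|^{1/2}.$$
Apply Hölder's inequality to $\pi_ir_i^{-j/3}=(\pi_it_ir_i^{-j})^{1/3}(\pi_it_i^{-1/2})^{2/3}$. ∎

In Lemmas 3 and 4, $X$ satisfies the hypotheses of Theorem 1 and has a bounded density. We set
$$j=k-3\ell,\qquad q=\lfloor\ell/(16B)\rfloor,\qquad p=\lfloor q/2\rfloor,\qquad A=e^{D/j}/\sigma.$$
Thus $j\ge k/4\ge\ell$, and $p\ge2$ once $\ell$ exceeds an absolute constant. In these two lemmas, norms are taken over both the noise and the layers, while conditional expectations keep the layers fixed.

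**Lemma 3 (Regularity along lines).** *Let $W_1$ be a random $(m+2\ell)\times d$ layer. Almost surely, $Y_1=W_1X$ has a score $S_1$. For every fixed unit vector $\theta$,*
$$\Big\|\,\mathbb E\big[\,|\langle S_1,\theta\rangle|\ \big|\ P_{\theta^\perp}Y_1\big]\Big\|_{2q}\le CA.$$

*Proof.* By rotation invariance, take $\theta$ to be the last coordinate vector. Let $u$ be the last row of $W_1$, and let $V$ consist of the other rows. Given $V$, the vector $u$ is uniform on the unit sphere of $\ker V$, which has dimension
$$n=d-m-2\ell+1=(d-a)+j+\ell+1.$$

Let $f$ and $f_1$ be the densities of $X$ and $Y_1$. For $|y|<R$, let $\mu_y$ be the measure on $\ker V$ with density $z\mapsto f(V^\top y+z)$. It is supported in the ball of radius $T_y=\sqrt{R^2-|y|^2}$, and $\int|\mu_y|\,dy=1$. The function $f_1(y,\cdot)$ is the density of the image of $\mu_y$ under $\langle u,\cdot\rangle$. The quantity to bound is
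$$\Theta(y)=|\mu_y|^{-1}\int|\partial_tf_1(y,t)|\,dt,$$
where $y$ has density $|\mu_y|$.

Apply Lemma 2 to $\mu_y$ with $s=\ell$ and $b=j+\ell$, and apply Lemma 1 to each rescaled piece. Since $2q\le j/3$, two uses of Jensen's inequality give
$$\mathbb E_u\Theta(y)^{2q}\le(C\sqrt n)^{2q}\sum_i\frac{\pi_i}{|\mu_y|}r_i^{-2q}\le(C\sqrt n)^{2q}\left(\frac{(2^{b+2}T_y^\ell\,\mathcal E(\mu_y)|\mu_y|)^{1/3}}{|\mu_y|}\right)^{6q/j}.$$
Integrate against $|\mu_y|\,dy$ and average over $V$. Jensen's and Hölder's inequalities yield
$$\|\Theta\|_{2q}\le C\sqrt n\,\Gamma^{1/j},\qquad\Gamma=2^{b+2}\int T_y^\ell\,dy\cdot\mathbb E_V\!\int\mathcal E(\mu_y)\,dy.\tag{7}$$

It remains to estimate $\Gamma$. Slicing a ball of dimension $d-n+\ell$ gives
$$\int T_y^\ell\,dy=\kappa_{d-n+\ell}\,R^{d-n+\ell}/\kappa_\ell.$$
Let $X'$ be an independent copy of $X$, and let $\phi$ be the density of $X-X'$. Then $\int\mathcal E(\mu_y)\,dy=\int_{\ker V}\phi(z)|z|^{-b}\,dz$. Since $d-n+b=a-1$, polar coordinates give
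$$\mathbb E_V\!\int\mathcal E(\mu_y)\,dy=\frac{n\kappa_n}{d\kappa_d}\,\mathbb E|X-X'|^{1-a}.$$
Integrating the bound of Definition 3 over $r\le R$, and using $e^D\ge\binom da$ for larger $r$, gives $\mathbb E|X-X'|^{1-a}\le a\,e^D\binom da^{-1}R^{1-a}$. Therefore
$$\Gamma\le2^{b+2}\,n\,e^D\binom da^{-1}\frac{\kappa_n\,\kappa_{d-n+\ell}}{\kappa_d\,\kappa_\ell}\,R^{-j}.$$
By (2) and the identity $n-\ell=(d-a)+(j+1)$,
$$\Big(\frac{\kappa_n\,\kappa_{d-n+\ell}}{\kappa_d\,\kappa_\ell}\Big)^2\le\binom{d+1}{n-\ell}\le\binom da\binom{d+1}{j+1}\le\binom da\Big(\frac{Cd}j\Big)^{j+1}.$$
We have $b\le2j$, $n\le d\le e^{4j}$ and $R=\sigma\sqrt d$. Hence
$$n^{j/2}\,\Gamma\le C^je^D\sigma^{-j}\left[(n/j)^j\Big/\binom da\right]^{1/2}.$$
The bracket is at most $3^j$, because $n\le3(d-a+j)$ and
$$\binom da\ge\binom{d-a+j}j\ge\Big(\frac{d-a+j}j\Big)^j.$$
With (7), this gives $\|\Theta\|_{2q}\le CA$.

These estimates also show that the sum of the projected pieces converges in $W^{1,1}(\mathbb R)$ on almost every line, and that $\partial_tf_1$ is almost surely integrable. The same holds for each coordinate, so $f_1\in W^{1,1}$ almost surely. ∎

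Lemma 3 still allows the score to be very large near zeros of the density. The second layer averages over these regions.

**Lemma 4 (High moments of the score).** *For a random $(m+\ell)\times d$ layer $W_2$, the score $S_2$ of $Y_2=W_2X$ satisfies $\||S_2|\|_p\le CA\sqrt d$.*

*Proof.* Write $W_2=QW_1$, where $Q$ is an independent random $(m+\ell)\times(m+2\ell)$ layer. Its kernel $F$ is a uniform subspace of dimension $\ell$. By (3), $|S_2|\le\mathbb E[|S_1|\mid Y_2]$.

For a unit vector $\theta\in F$, the vector $Y_2$ is a function of $P_{\theta^\perp}Y_1$. Also, $|P_Fv|$ is at most $C\sqrt\ell$ times the average of $|\langle v,\theta\rangle|$ over such $\theta$. Applying Lemma 3 for each fixed $Q$, with Jensen's and Minkowski's inequalities, shows that
$$H:=\mathbb E\big[|P_FS_1|\ \big|\ Y_2\big]\quad\text{satisfies}\quad\|H\|_{2q}\le C_1A\sqrt\ell.$$
Averaging over all unit vectors instead gives $\mathbb E|S_1|\le C_1A\sqrt d$.

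Fix $t\ge2$. Let $\Omega_t$ be the event $|P_FS_1|<t^{-1}\sqrt{\ell/d}\,|S_1|$, and let $H_t=\mathbb E[|S_1|\mathbf 1_{\Omega_t}\mid Y_2]$. Then
$$|S_2|\le t\sqrt{d/\ell}\;H+H_t.$$
Since $F$ is independent of $S_1$, (4) gives $\mathbb EH_t\le(2/t)^\ell\,C_1A\sqrt d$. Markov's inequality, applied to each term, yields
$$\mathbb P\big(|S_2|>2t^2\,C_1A\sqrt d\big)\le t^{-2q}+(2/t)^\ell\le2(2/t)^{2q}.$$
Integrating this tail bound proves the claim, since $p\le q/2$. ∎

**Lemma 5 (All directions at once).** *Let $Y\in\mathbb R^{m+\ell}$ have a score $S$ with $\||S|\|_p\le L$, for an integer $p\ge2$. Let $Q'$ be a random $m\times(m+\ell)$ layer. With probability at least $1-Ce^{-c\ell}$, the vector $Q'Y$ is $(c\sqrt\ell/L,\ p)$-smooth.*

*Proof.* Consider the norm
$$\mathcal N(\tau)=\max_{r\in\{2,\dots,p\}}\frac{\|\langle S,\tau\rangle\|_r}{\sqrt r}.$$
For $\tau$ uniform on the unit sphere and any fixed $v$, we have $\mathbb E_\tau|\langle v,\tau\rangle|^r\le\big(C_2|v|\sqrt{r/(m+\ell)}\big)^r$. So the quantities
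$$z_r=\frac{\|\langle S,\tau\rangle\|_r}{C_2L\sqrt{r/(m+\ell)}}$$
satisfy $\mathbb E_\tau z_r^r\le1$. From $\max_rz_r\le2+\sum_r2^{1-r}z_r^r$, we get $\mathbb E_\tau\mathcal N(\tau)\le3C_2L/\sqrt{m+\ell}$.

Let $\mathcal K$ be the unit ball of the dual norm, whose support function is $\mathcal N$. Let $E$ be the row space of $Q'$. By duality and the low $M^*$ estimate, with the stated probability, every $\theta\in\mathbb R^m$ satisfies
$$\min_{Q'\tau=\theta}\mathcal N(\tau)=\max_{v\in\mathcal K\cap E}\langle Q'^\top\theta,v\rangle\le\frac{CL}{\sqrt\ell}\,|\theta|.$$
Apply (3) to a minimizing $\tau$. Conditional expectation contracts $L^r$, which proves the bound for integer $r$. Rounding $r$ up covers the other values. ∎

*Proof of Theorem 1.* Suppose first that $X$ has a bounded density, and write $W=Q'W_2$ with independent random layers. By Lemma 4 and Markov's inequality, with probability at least $1-e^{-p}$ over $W_2$,
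$$(\mathbb E_X|S_2|^p)^{1/p}\le eCA\sqrt d.$$
Lemma 5 then gives the theorem, since $p\ge c\ell$.

For general $X$, let $X_i=(1-1/i)X+(R/i)U$, where $U$ is independent and uniform in the unit ball. For large $i$, this noise has a bounded density, scale $\sigma$, dimension $a$ and deficit $D+1$. The extra unit of deficit affects only the constant in $\sigma_*$. By the reverse Fatou lemma, with the stated probability, $WX_i$ is $(\sigma_*,p)$-smooth for infinitely many $i$.

Smoothness of a vector $Y$ is equivalent to the inequalities
$$|\mathbb E\,\partial_\theta h(Y)|\le\frac{\sqrt r\,|\theta|}{\sigma_*}\,\|h(Y)\|_{r/(r-1)}\qquad\text{for all }\theta,\ h\in C_c^\infty,\ 2\le r\le p.$$
Indeed, these inequalities say that the distributional derivatives of the law of $Y$ have $L^r$ densities with respect to that law, which forces the law to have a $W^{1,1}$ density. They are preserved under convergence in distribution, so they hold for $WX$. ∎

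### B.3 Proof of Theorem 2

Take $\sigma=1$ and let $f$ be the density of $X$. We decompose $X$ along a grid of unit cubes.

Let $h$ be the convolution of $f$ with the uniform density on a centered unit cube. It is log-concave with covariance $\frac{13}{12}I_d$, so the Gaussian entropy bound shows that its maximum $h(x_0)$ is at least $C^{-d}$. Log-concavity gives $\sqrt{h(x)h(x_0)}\le h((x+x_0)/2)$, and hence
$$\int\sqrt h\le2^dh(x_0)^{-1/2}\le C^d.$$
Averaging over translations of the grid, we find one whose cubes have probabilities $\pi_z$ with $\sum_z\sqrt{\pi_z}\le C^d$.

By the slicing theorem, $X$ conditioned on cube $z$ has density at most $C^d/\pi_z$. After translation, it has scale $1$, dimension $d$ and deficit $\log(C^d/\pi_z)$.

Let $k=d-m$ and $\ell=\lfloor k/4\rfloor$, and apply Lemma 4 to each conditional law. Convexity of score moments and Jensen's inequality, with $2p\le j$, give
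$$\mathbb E|S_2|^p\le(C\sqrt d)^p\sum_z\pi_z\Big(\frac{C^d}{\pi_z}\Big)^{p/j}\le(C\sqrt d)^p\Big(C^{d/2}\sum_z\sqrt{\pi_z}\Big)^{2p/j}.$$
Since $j\ge\delta d/4$, this is at most $(e^{C/\delta}\sqrt d)^p$. Markov's inequality and Lemma 5 finish the proof as before. ∎

### B.4 Proof of Theorem 3

Take $\sigma=1$. We may assume that $\delta^2d$ exceeds a large constant, since otherwise the probability bound is vacuous.

**Below the threshold.** Write $v_+$ and $v_-$ for the coordinatewise positive and negative parts of $v$. Let $\mathcal T$ be the set of unit vectors with $|v_+|\le\delta/4$. For $v\in\mathcal T$, we have $\langle G,v\rangle\le\frac\delta4|G|+|G_-|$. Hence $\omega\le(2^{-1/2}+\delta/4)\sqrt d$.

The row space of $W$ has codimension $k\ge(1/2+\delta)d$, so $\sqrt k\ge(2^{-1/2}+\delta/2)\sqrt d$. By the escape theorem, with probability at least $1-Ce^{-c\delta^2d}$,
$$|(W^\top\theta)_+|\ge\tfrac\delta4|\theta|\qquad\text{for all }\theta.$$
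The left side is the support function of the convex set $\{W\tau:\tau\ge0,\ |\tau|\le1\}$. Every $\theta$ can therefore be written as $W\tau$, with $\tau\ge0$ and $|\tau|\le4|\theta|/\delta$.

For $\tau\ge0$, the density of $X+\tau$ is at most $e^{\sum_i\tau_i}\le e^{\sqrt d|\tau|}$ times that of $X$. So the law of $WX+\theta$ is at most $e^{4\sqrt d|\theta|/\delta}$ times the law of $WX$, for every $\theta$. The log-density of $WX$ is thus Lipschitz, and its score satisfies $|S|\le4\sqrt d/\delta$.

For $r\ge cd$, this gives $\|\langle S,\theta\rangle\|_r\le C\sqrt r\,|\theta|/\delta$. For $2\le r\le cd$, Theorem 2 gives the same bound, since $m\le d/2$. Hence $WX$ is $(c\delta,\infty)$-smooth, and Proposition 1 applies with $\beta=0$.

**Above the threshold.** By Wendel's theorem and Hoeffding's inequality, with the stated probability there is a unit vector $\theta$ such that $v=W^\top\theta\ge0$. Let $\rho(y)=\mathbf 1\{\langle\theta,y\rangle<0\}$.

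At input $0$, label $1$ has probability zero, because $\langle v,X\rangle\ge0$. At input $-\alpha v$, it has probability $\mathbb P(\langle v,X\rangle<\alpha)>0$. Every Rényi divergence of order $\lambda\ge1$ is therefore infinite. ∎

## C Additional results: proof of Proposition 2

The coordinates of a uniform point in the ball of radius $R=\sigma\sqrt d$ are uncorrelated, with variance at most $\sigma^2$.

1. Take $X$ uniform on an $a$-dimensional ball of radius $R$. It has dimension $a$ and deficit $\log\binom da$. For every $W$, the vector $WX$ lies in a proper subspace of $\mathbb R^m$.

2. Shrink $k+1$ axes of the $d$-dimensional ball by the factor $e^{-D/(k+1)}$, and take $X$ uniform on the resulting ellipsoid. Its deficit is $D$. The row space of any $W$ has codimension $k$, so it contains a unit vector in the span of the shortened axes. The standard deviation in that direction is at most $\sigma e^{-D/(k+1)}$.

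3. Shrink only the first axis, by the factor $e^{-k}$. Let $z=P_{\ker W}e_1$. Since $\mathbb E|z|^2=k/d$, with probability at least $1/2$ we have $|z|^2\le2k/d\le1/2$. The vector $v=e_1-z$ lies in the row space and satisfies $|v|^2\ge1/2$. Moreover,
$$\operatorname{Var}\langle v,X\rangle\le\sigma^2(e^{-2k}+|z|^2)\le3\sigma^2k/d.$$
Normalizing $v$ gives the claim.

4. The density of $WX$ is proportional to $(R^2-|y|^2)_+^{k/2}$, and its score has norm $k|y|/(R^2-|y|^2)$. The $r$-th moment of the score is finite exactly when $k/2-r>-1$. ∎
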